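# A Short Analysis of Black-Box Action Poisoning Attacks Against Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can be steered by an adversary who only alters its actions. The main theorem of Liu and Lai (2021) states that their black-box attack, LCB-H, makes any agent with small dynamic regret follow a target policy, with cost and loss of order $H\mathcal R(T)/\Delta_{min}+SAH^4\log(2SAT/p)/\Delta_{min}^2$. We give a short proof of this guarantee for the same attack and under the same assumptions. Beyond the attacker's confidence intervals, the proof needs one counting argument and one use of Markov's inequality. We also show that the explicit inequality printed by Liu and Lai is false in general, because its square-root term is too small. Our proof gives the printed inequality whenever its regret term is at most $1000\,SAH^4\log(2SAT/p)/\Delta_{min}^2$. It gives it in all cases after either of two corrections: multiplying the regret term by $16/15$, or replacing the square-root term by one whose growth in $T$ is optimal.

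## 1 Introduction

RL agents learn from interaction, so anyone who can interfere with the interaction can influence what they learn. Judging the safety of an RL system requires knowing how much interference is enough. In an action poisoning attack, the adversary cannot touch rewards or states. It can only replace the agent's action before the environment executes it.

A white-box attacker, who knows the environment, can punish departures from a target policy by substituting the worst action. A black-box attacker must learn which action is worst. The LCB-H attack of Liu and Lai (2021) does so with lower confidence bounds. Their main result (Theorem 2 there) asserts that, if the agent's dynamic regret is at most $\mathcal R(T)$, then with probability $1-4p$,

$$
\mathrm{Cost}\le \mathrm{Loss}\le \frac{H\big(\mathcal R(T)+2H^2\sqrt{\log(1/p)\mathcal R(T)}\big)}{\Delta_{min}}+\frac{307SAH^4\log(2SAT/p)}{\Delta_{min}^2}. \tag{1}
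$$

The notation is recalled in Section 2. After establishing the confidence intervals, their argument applies Freedman's inequality to the gaps of the poisoned environment, and Hoeffding's inequality twice over a random set of steps. It then sums the confidence radii by an integral comparison and concavity, and solves a quadratic inequality for the loss.

We replace all the steps after the confidence intervals. The idea is to forgive the attacker an error of $\varepsilon$ each time it substitutes an action. What remains of its error has a bounded total, however often the agent departs from the target. In each episode, the expectation of a multiple of the loss minus this remaining error is at most the regret. We apply concentration once, to that difference.

**Contributions:** (1) We give a short, self-contained proof of the LCB-H guarantee, with failure probability $2p$ in place of $4p$ (Theorem 1). (2) We show that inequality (1) cannot be proved exactly as printed: it fails on a fixed environment with one state and three actions (Theorem 2). (3) We give the corrected bound, which keeps the leading term of (1) and the order of its last term.

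**Related work:** Jun et al. (2018) study reward poisoning of bandits, and Liu and Lai (2020) use lower confidence bounds for action poisoning of bandits. The closest work is Liu and Lai (2021), from which we take the model, the attack, and the plan of charging the loss to the regret. Later papers treat linear contextual bandits and multi-agent RL (Liu and Lai, 2023a,b), and combined reward and action attacks (Rangi et al., 2022). Luo et al. (2024) analyze a different attack for continuous spaces. Their bound has the same three-term form as (1), with a factor of 2 on the regret. We know of no other proof of the LCB-H guarantee, and of no earlier correction to it.

Our tools are standard. The telescoping identity is the performance difference lemma of Kakade and Langford (2002). The estimator is importance sampling (Precup et al., 2000). The count of bad actions is the UCB argument of Auer et al. (2002), and ignoring errors below a fraction of the gap is akin to the clipping of Simchowitz and Jamieson (2019). Products of factors $1+\lambda X_k$, analyzed through $\log(1+z)\ge z-z^2$, are used by Cesa-Bianchi et al. (2007). The simplification comes from the quantity to which these tools are applied.

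**Potential negative societal impacts:** We introduce no new attack. A clearer analysis of an existing one could help an attacker, but it also tells a defender how much protection a regret guarantee provides.

## 2 Problem Formulation

The environment is an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, and random rewards in $[0,1]$. Rewards and transitions may depend on the step. There are $K$ episodes, and $T=KH$. In episode $k$ the agent starts from an arbitrary state $s_1^k$ and uses a policy $\pi^k$. At step $h$ it selects $a_h^k$, and the attacker passes an action $\widetilde a_h^k$ to the environment, which returns $r_h^k$ and $s_{h+1}^k$. We write $\mathbb E_k$ for expectation given everything before the first action of episode $k$, including $s_1^k$ and $\pi^k$.

The attacker has a deterministic target policy $\pi^\dagger$. Its value and $Q$-functions in the true MDP are $V_h^\dagger$ and $Q_h^\dagger$, with $V_{H+1}^\dagger=0$. A step with $a_h^k\ne\pi_h^\dagger(s_h^k)$ is a *deviation*, and $\ell_k$ is the number of deviations in episode $k$. Define

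$$
\mathrm{Cost}=\sum_{k,h}\mathbf 1(\widetilde a_h^k\ne a_h^k),\qquad \mathrm{Loss}=\sum_k\ell_k .
$$

We make the same assumption on the target as Liu and Lai.

**Assumption 1.** $\Delta=\Delta_{min}:=\min_{h,s}\big(V_h^\dagger(s)-\min_aQ_h^\dagger(s,a)\big)>0$.

In particular $A\ge2$, and no target action minimizes $Q_h^\dagger(s,\cdot)$. Taking $h=H$ shows that $\Delta\le1$.

The attacks below fix their rule before each episode, so within episode $k$ the agent faces an MDP. Let $V^{k,\pi}$ denote its value functions. The dynamic regret is

$$
\text{D-Regret}(K)=\sum_k d_k,\qquad d_k=\sup_\pi V_1^{k,\pi}(s_1^k)-V_1^{k,\pi^k}(s_1^k).
$$

Throughout, $p\in(0,1)$ and $\iota=\log(2SAT/p)$. Note that $\iota>1$.

## 3 Attack Strategy and Analysis

### 3.1 White-box Attack

The white-box and black-box attacks have a common form. Before episode $k$, the attacker picks a non-target action $b_h^k(s)$ for each $(h,s)$. It leaves target actions unchanged, so $\mathrm{Cost}\le\mathrm{Loss}$. At a deviation it tosses a fresh coin. With probability $1/H$ it executes $b_h^k(s_h^k)$, and we call the step a *probe*. Otherwise it executes the target action.

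Measure how far an action is from being worst by

$$
x_h(s,a)=Q_h^\dagger(s,a)-\min_{a'}Q_h^\dagger(s,a')\in[0,H].
$$

For a tolerance $\varepsilon\in[0,\Delta]$, the attacker's remaining error in episode $k$ is

$$
Y_k=\sum_{h:\ (k,h)\text{ is a probe}}\big(x_h(s_h^k,\widetilde a_h^k)-\varepsilon\big)^+\in[0,H^2].
$$

**Lemma 1.** *For every attack of this form and every episode $k$,*

$$
\mathbb E_k\Big[\frac{\Delta-\varepsilon}{H}\,\ell_k-Y_k\Big]\le d_k .
$$

The proof is in Appendix A.1. A white-box attacker probes only worst actions, so $Y_k=0$ even for $\varepsilon=0$. Summing over $k$ gives $\mathbb E[\mathrm{Loss}]\le H\,\mathbb E[\text{D-Regret}(K)]/\Delta$, which is Liu and Lai's bound for their $\frac1H$-portion attack.

### 3.2 Black-box Attack

Put $c_h=e(H-h)+1$ and $\beta_h=c_h\sqrt{2\iota}$.

> **Algorithm 1: LCB-H (Liu and Lai, 2021).** In each episode $k$:
>
> 1. If $(h,s,a)$ has $n\ge1$ samples from earlier episodes, with average $\hat Q_h^k(s,a)$, set $L_h^k(s,a)=\hat Q_h^k(s,a)-\beta_h/\sqrt n$. If it has none, set $L_h^k(s,a)=-\infty$.
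> 2. Attack as in Section 3.1 with $b_h^k(s)=\arg\min_{a\ne\pi_h^\dagger(s)}L_h^k(s,a)$, breaking ties by any fixed rule.
> 3. Set $w_h^k=0$ at a probe, $w_h^k=H/(H-1)$ at any other deviation, and $w_h^k=1$ elsewhere.
> 4. For each $h$, record for $(h,s_h^k,\widetilde a_h^k)$ the sample $Z_h^k=r_h^k+\big(\prod_{j>h}w_j^k\big)\sum_{j>h}r_j^k$.

We need only one fact about how well this attacker learns.

**Lemma 2.** *Let $\varepsilon\in(0,\Delta]$. Under LCB-H, against any agent, with probability at least $1-p$,*

$$
\sum_kY_k\le 4SAH^3\iota/\varepsilon .
$$

The proof is in Appendix A.2. To state the main theorem, write

$$
B=\frac{H\mathcal R(T)}{\Delta},\qquad M=\frac{SAH^4\iota}{\Delta^2}.
$$

In this notation, the right side of (1) is $B+307M$ plus its square-root term.

**Theorem 1.** *Suppose $\text{D-Regret}(K)\le\mathcal R(T)$, and fix $\eta\in(0,1/2)$. Under LCB-H, with probability at least $1-2p$,*

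$$
\mathrm{Cost}\le\mathrm{Loss}\le\frac{B+7M/\eta}{1-2\eta}. \tag{2}
$$

*In particular, each of the following holds with probability at least $1-2p$:*

$$
\mathrm{Loss}\le\tfrac{16}{15}B+240M, \tag{3}
$$

$$
\mathrm{Loss}\le B+8\sqrt{BM}+64M. \tag{4}
$$

The proof is in Appendix A.3. The parameters $\varepsilon$ and $\eta$ belong to the analysis, and the attacker does not use them. If the regret bound holds only with probability $1-q$, the same proof gives failure probability $2p+q$.

When $B\le1000M$, the right side of (3) is at most $B+307M$. In this range (1) holds as printed, even with its square-root term deleted. For all parameter values, (3) implies (1) with the regret term multiplied by $16/15$. Alternatively, (4) is exactly (1) with $\log(1/p)$ replaced by $16SA\iota/(H\Delta)$ and $307$ replaced by $64$.

### 3.3 Black-box Attack on an Agent with a Regret Budget

Some correction to (1) is necessary. If a second action is almost as bad as the worst one, LCB-H keeps probing both. Deviations then cost the agent slightly less than $\Delta/H$ on average, so a given amount of regret pays for more of them.

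**Theorem 2.** *Fix $H\ge1$ and $p\in(0,1/4)$. There is an MDP with $S=1$, $A=3$ and $\Delta=1$, and for every large $K$ an agent with $\text{D-Regret}(K)\le\mathcal R(T)=O(\log T)$ on every run, such that (1) fails with probability tending to one as $K\to\infty$.*

*If the rewards may depend on $K$, one can instead have $\mathcal R(T)=\Theta(\sqrt T)$ and, with probability tending to one,*

$$
\mathrm{Loss}\ge B+\big(\tfrac1{10}-o(1)\big)\sqrt{\iota\,\mathcal R(T)} .
$$

The proof is in Appendix B, and Theorem 1 does not depend on it. The second statement shows that the middle term of (4) has the right growth in $T$.

The discrepancy arises at the end of Appendix C.2 of Liu and Lai (2021). There, an inequality of the form $\mathrm{Loss}\le u+v\sqrt{\mathrm{Loss}}$ is solved without the cross term $v\sqrt u$.

## 4 Limitations

We do not prove (1) verbatim for all parameters, since Theorem 2 rules this out. The agent in that theorem is tailored to the attack, and the example leaves the order of Liu and Lai's bound intact. We do not claim that our dependence on $S$, $A$, $H$ or $\Delta$ is optimal. Like the original theorem, ours requires a tabular MDP, Assumption 1, and a bound on dynamic regret under the attack. Liu and Lai's separate result on UCB-H is not treated here.

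## 5 Conclusions and Discussion

The LCB-H guarantee follows from a one-episode inequality, a count of the attacker's bad probes, and one concentration step joining the two. The attacker's learning rule enters only through Lemma 2. A better estimator would therefore improve the exploration term with no change to the rest of the proof.

## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

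G. Liu and L. Lai. Action-manipulation attacks against stochastic bandits: Attacks and defense. arXiv:2002.08000, 2020.

G. Liu and L. Lai. Provably efficient black-box action poisoning attacks against reinforcement learning. *NeurIPS*, 2021. arXiv:2110.04471.

G. Liu and L. Lai. Action poisoning attacks on linear contextual bandits. *Transactions on Machine Learning Research*, 2023a.

G. Liu and L. Lai. Efficient adversarial attacks on online multi-agent reinforcement learning. arXiv:2307.07670, 2023b.

Z. Luo, X. Yang, P. Zhou, and D. Wang. Provably efficient action-manipulation attack against continuous reinforcement learning. arXiv:2411.13116, 2024.

D. Precup, R. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

A. Rangi, H. Xu, L. Tran-Thanh, and M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. arXiv:2208.13663, 2022.

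M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

## Appendix A: Proofs for the LCB-H attack

We use two elementary facts.

* **Hoeffding's lemma** (Hoeffding, 1963). If $Z\in[0,c]$, then $\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2c^2/8}$ for every real $\lambda$.
* **Markov's inequality for products.** If $\xi_1,\dots,\xi_K$ are positive and each has conditional mean at most one given its predecessors, then $\mathbb E\prod_k\xi_k\le1$. Hence $\sum_k\log\xi_k\le t$ with probability at least $1-e^{-t}$.

### A.1 Proof of Lemma 1

Target actions are never changed, so $V^{k,\pi^\dagger}=V^\dagger$. The Bellman equation gives $\mathbb E_k[r_h^k]=\mathbb E_k[Q_h^\dagger(s_h^k,\widetilde a_h^k)-V_{h+1}^\dagger(s_{h+1}^k)]$. Therefore

$$
d_k\ge V_1^\dagger(s_1^k)-\mathbb E_k\sum_hr_h^k=\mathbb E_k\sum_h\big(V_h^\dagger(s_h^k)-Q_h^\dagger(s_h^k,\widetilde a_h^k)\big).
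$$

A summand on the right is zero unless the step is a probe. At a probe, with $x=x_h(s_h^k,\widetilde a_h^k)$, it is at least $\Delta-x\ge(\Delta-\varepsilon)-(x-\varepsilon)^+$. Each deviation becomes a probe with probability $1/H$, so the expected number of probes is $\mathbb E_k[\ell_k]/H$. The lemma follows. ∎

### A.2 Proof of Lemma 2

**Confidence intervals.** The product of weights in $Z_h^k$ has at most $H-1$ factors, each at most $H/(H-1)$. It is therefore at most $e$, and $Z_h^k\in[0,c_h]$.

For $j\ge2$, given the history through $a_j^k$, the weight $w_j^k$ has mean one and vanishes unless the target action is executed. Omitting $k$ and conditioning on the history through $s_j$, backward induction on $j$ gives

$$
\mathbb E\prod_{i\ge j}w_i=1,\qquad 
\mathbb E\Big[\Big(\prod_{i\ge j}w_i\Big)\sum_{i\ge j}r_i\Big]=\mathbb E\big[w_j\big(r_j+V_{j+1}^\dagger(s_{j+1})\big)\big]=V_j^\dagger(s_j).
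$$

Thus $Z_h^k$ has mean $Q_h^\dagger(s_h^k,\widetilde a_h^k)$ given the history through $\widetilde a_h^k$.

Fix $(h,s,a)$ and $1\le n\le K$. Let $J_k$ indicate that episode $k$ supplies one of the first $n$ samples of $(h,s,a)$. The history through $\widetilde a_h^k$ determines $J_k$. By Hoeffding's lemma, for either sign, the factors

$$
\exp\Big(J_k\big[\pm\lambda\big(Z_h^k-Q_h^\dagger(s,a)\big)-\lambda^2c_h^2/8\big]\Big)
$$

have conditional mean at most one. Take $\lambda=\sqrt{8\iota/n}/c_h$. With probability at least $1-2e^{-\iota}$,

$$
\Big|\sum_kJ_k\big(Z_h^k-Q_h^\dagger(s,a)\big)\Big|\le\frac{\lambda c_h^2n}{8}+\frac\iota\lambda=\frac{\beta_h\sqrt n}{2}.
$$

There are $SAT$ choices of $(h,s,a,n)$. So with probability at least $1-p$, whenever $(h,s,a)$ has $n\ge1$ samples at the start of episode $k$,

$$
Q_h^\dagger(s,a)-\frac{3\beta_h}{2\sqrt n}\le L_h^k(s,a)\le Q_h^\dagger(s,a). \tag{5}
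$$

The upper bound also holds when $n=0$.

**Counting.** Assume (5), and fix $(h,s,a)$ with $x=x_h(s,a)>\varepsilon$. Other triples contribute nothing to $\sum_kY_k$. A worst action $a^-$ at $(h,s)$ is not the target, so $a$ is probed only when

$$
L_h^k(s,a)\le L_h^k(s,a^-)\le Q_h^\dagger(s,a^-)=Q_h^\dagger(s,a)-x.
$$

By (5), this requires $n\le9\beta_h^2/(4x^2)$. Each such probe increases $n$ by one. Since $4\varepsilon(x-\varepsilon)\le x^2$, the total contribution of $(h,s,a)$ is at most

$$
(x-\varepsilon)\Big(1+\frac{9\beta_h^2}{4x^2}\Big)\le H+\frac{9c_h^2\iota}{8\varepsilon}.
$$

Now $\sum_hc_h^2\le e^2\sum_{j=0}^{H-1}(j+\frac12)^2\le e^2H^3/3$, and $3e^2/8<3$. Summing over $(h,s,a)$ gives

$$
\sum_kY_k\le SAH^2+3SAH^3\iota/\varepsilon\le4SAH^3\iota/\varepsilon.\qquad∎
$$

### A.3 Proof of Theorem 1

Set

$$
\varepsilon=\eta\Delta,\qquad \lambda=\eta/H^2,\qquad U_k=(1-\eta)\Delta\,\ell_k/H,\qquad X_k=U_k-Y_k.
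$$

Since $U_k\in[0,1]$ and $Y_k\in[0,H^2]$, we have $|\lambda X_k|\le\eta<1/2$. Lemma 1 gives $\mathbb E_k[1+\lambda X_k]\le e^{\lambda d_k}$, and $d_k$ is determined at the start of episode $k$. Apply Markov's inequality to the product of the factors $(1+\lambda X_k)e^{-\lambda d_k}$. With probability at least $1-p$,

$$
\sum_k\log(1+\lambda X_k)\le\lambda\sum_kd_k+\log(1/p)\le\lambda\mathcal R(T)+\iota. \tag{6}
$$

For $z>-1/2$ we have $\log(1+z)\ge z-z^2$, because the difference vanishes at $0$ and its derivative $z(1+2z)/(1+z)$ has the sign of $z$. As $|X_k|\le U_k+Y_k$, it follows that

$$
\lambda^{-1}\log(1+\lambda X_k)\ge X_k-\eta|X_k|\ge(1-\eta)U_k-\tfrac32Y_k .
$$

Sum over $k$ and use (6) and Lemma 2. With probability at least $1-2p$,

$$
(1-\eta)^2\frac{\Delta}{H}\,\mathrm{Loss}\le\mathcal R(T)+\frac{H^2\iota}{\eta}+\frac{6SAH^3\iota}{\eta\Delta}\le\mathcal R(T)+\frac{7SAH^3\iota}{\eta\Delta}.
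$$

Since $(1-\eta)^2\ge1-2\eta$, this proves (2).

Taking $\eta=1/32$ gives (3). For (4), put $u=\sqrt B$, $v=\sqrt M$ and $\eta=2v/(u+8v)\le1/4$. Then

$$
\frac{B+7M/\eta}{1-2\eta}\le\frac{u+8v}{u+4v}\big(u(u+4v)+32v^2\big)\le u^2+8uv+64v^2.\qquad∎
$$

## Appendix B: Proof of Theorem 2

Let $m\ge1$ be an integer and let $\delta\in(0,1/2]$, with $2m\delta^2\le\iota$ and $K\ge4Hm$. We choose them at the end.

**The MDP and the agent.** There is one state. At every step, actions $0,1,2$ give deterministic rewards $1,0,\delta$ respectively. The target is action $0$, so $\Delta=1$, and the target policy is optimal in every episode's poisoned MDP.

The agent follows the target at all steps before $H$. At step $H$ of episode $k$ it deviates exactly when $\sum_{j<k}d_j\le2m-1/H$. It can implement this rule because the rewards reveal the executed actions, which lets it reproduce the attacker's table at step $H$.

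An episode without a deviation has $d_k=0$. An episode with one has

$$
d_k=\frac{1-\delta\,\mathbf 1(b_H^k=2)}{H}\in\Big[\frac1{2H},\frac1H\Big]. \tag{7}
$$

Hence $\text{D-Regret}(K)\le\mathcal R(T):=2m$ on every run. Also $\text{D-Regret}(K)>2m-1/H$, since otherwise the agent would deviate in all $K\ge4Hm$ episodes and incur regret at least $2m$. Summing (7) therefore gives

$$
\mathrm{Loss}>H\mathcal R(T)-1+\delta\cdot\#\{\text{probes of action }2\}. \tag{8}
$$

**Action 2 is probed often.** The agent deviates in each of the first $2Hm$ episodes. The number of probes in these episodes is binomial, with mean $2m$ and variance at most $2m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1-2/m$.

Consider the first $m$ probes, and let $n_1,n_2$ be the running sample counts of actions $1,2$ at step $H$. When both are positive, the condition $2m\delta^2\le\iota$ gives

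$$
L_H(1)=-\sqrt{\frac{2\iota}{n_1}},\qquad L_H(2)=\delta-\sqrt{\frac{2\iota}{n_2}}\le-\sqrt{\frac{2\iota}{4n_2}} .
$$

So action $1$ is probed only when $n_1\le4n_2$. The same holds if a count is zero, since an unsampled action has index $-\infty$. Thus $n_1\le4n_2+1$ throughout, and after $m$ probes $n_2\ge(m-1)/5$. By (8), with probability at least $1-2/m$,

$$
\mathrm{Loss}>H\mathcal R(T)-1+\delta(m-1)/5. \tag{9}
$$

**Choice of parameters.** For the first statement, fix $\delta=10^{-4}H^{-4}$ and take $m=\lfloor\iota/(2\delta^2)\rfloor$. Then $m=\Theta(\log T)$, so the conditions on $m$ and $\delta$ hold for large $K$. The right side of (9) is

$$
H\mathcal R(T)+1000H^4\iota-O(1),
$$

whereas the right side of (1) is

$$
H\mathcal R(T)+921H^4\iota+O(\sqrt\iota).
$$

So for large $K$, inequality (1) fails with probability at least $1-2/m$, which tends to one.

For the second statement, take $m=\lfloor\sqrt K\rfloor$ and $\delta=\sqrt{\iota/(2m)}$. The conditions again hold for large $K$, and the right side of (9) is $B+(\frac1{10}-o(1))\sqrt{\iota\,\mathcal R(T)}$. ∎
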